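# Optimal real-time sharing of one sensor for the nonparametric estimation of velocities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

One sensor takes $n$ equally spaced noisy measurements, each on one of $M$ curves, and cannot return to the past. We study the minimax estimation of the velocities when the order of the visits is optimized. The curves have known Hölder smoothness $\beta>1$, the errors are independent with a known variance bound, and $M\le n^\kappa$ for some $\kappa<1$. For the peak speed, the best rate without feedback is $(M\log n/n)^{(\beta-1)/(2\beta+1)}$. With feedback, it is exactly $((M+\log n)/n)^{(\beta-1)/(2\beta+1)}$. For the $L^q$ norm of the velocity, a transition occurs at $q^*=2\beta/(\beta-1)$. When $q\ne q^*$ and $M$ exceeds an explicit threshold, we obtain the exact rates with and without feedback, and they differ if and only if $q>q^*$. When $q$ is finite and not an even integer, and $M$ is a positive power of $n$, the usual cyclic schedule loses a power of $n$.

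**KEYWORDS**

Nonparametric estimation; derivative estimation; sequential design; sensor scheduling; minimax rates; valvometry

## 1. Introduction

Bivalves respond to disturbances of their environment by moving their valves, and the speed of these movements serves as an indicator of water quality. In the system studied by Bercu, Capderou and Durrieu [4], sixteen animals share one acquisition device. It reads one animal every 0.1 seconds, in cyclic order. The velocities are then estimated by differentiating a kernel estimator. The fastest movements are left out of that study because each animal is visited too rarely, and faster hardware is suggested as a remedy.

This raises a basic question. How much of the loss is forced by sharing the sensor, and how much is due to the cyclic order?

Earlier work does not settle it. Sensor scheduling has mainly been studied for linear Gaussian state models [8, 14]. In nonparametric regression, sequential design does not improve the rate for recovering a Hölder function [7], although it helps under additional structure [6, 7]. For maximizing such a function, the worst-case gain is at most logarithmic [20]. Sequential elimination does remove logarithmic factors in sparse detection [12] and in the selection of a large mean [9], even when the candidates arrive in a stream [1]. However, these methods spend a global budget wherever it is needed. A real-time sensor cannot save measurements for later, and all the animals may move at the same moment.

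We show that the answer depends on the target.

- For the velocity at a given time, the cyclic order is rate optimal.
- For the peak speed, no predetermined order improves on it, but feedback replaces the factor $M\log n$ by $M+\log n$, and this is optimal.
- For the mean speed, predetermined random bursts gain a power of $n$ when $M$ is a power of $n$. We describe the transition between the mean and the peak along the scale of $L^q$ norms.

No sparsity of the movements and no relation between the animals is assumed, and the errors only need a finite variance. The main new tool is a queueing rule. It controls the false alarms of every individual curve over the whole recording, with a bounded average effort per curve and per time window as soon as $M\ge\log n$.

The model and the procedures are introduced in Section 2, and the results are stated in Section 3. Section 4 returns to valvometry. Appendices A to D contain the proofs.

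## 2. Estimation of the velocities with a shared sensor

At each time $t_k=k/n$, $1\le k\le n$, the sensor selects an index $A_k\in\{1,\dots,M\}$ and returns

$$Y_k=f_{A_k}(t_k)+\varepsilon_k. \tag{1}$$

In a *feedback* schedule, $A_k$ is a function of $Y_1,\dots,Y_{k-1}$ and of an auxiliary randomization independent of the errors. In a *blind* schedule, it depends on the randomization only. The *cyclic* schedule is $A_k\equiv k \pmod M$. Estimates are computed at the end of the recording. The targets are

$$V_q(f_i)=\|f_i'\|_{L^q[0,1]},\qquad 1\le q\le\infty,$$

so that $V_1$ is the mean speed and $V_\infty$ the peak speed. Throughout, $\beta>1$ is the smoothness of the curves, $\ell$ is the largest integer smaller than $\beta$, and $\gamma=\beta-1$.

**Local estimates.** A *cell* is an interval $I$ of length $h$. Let $W\subset I$ be an interval of length $w$. A *probe* in $W$ is a set of at least $w^{-2\beta}$ equally spaced measurement times in $W$ whose extreme points are at least $w/2$ apart. A *seat* of odd size $v$ consists of $v$ disjoint probes. Distinct seats are always disjoint.

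A curve occupies a seat if it is measured at all the times of that seat. We then fit a least squares polynomial of degree $\ell$ on each probe, and denote by $\widetilde g$ the pointwise median on $I$ of the $v$ derivatives. Taking medians to strengthen a variance bound is a classical device [17]. We put $\delta=C_0h^\gamma$, where $C_0$ is given by Lemma A.1.

**The queue test.** This procedure is applied to $s$ curves along a list of successive disjoint cells of length $h$. It uses only the times of an arithmetic progression with step $d/n$, and it depends on an integer $a\ge5$.

Let $\nu=\lceil2\beta+2\rceil$ and $Q=2^\nu$, and let $D$ be the smallest integer such that $Q^D\ge s+\log n$. In a cell $I$ with midpoint $x$, stages $m=0,\dots,D+1$ take place in the successive windows

$$W_m=(x-2w_m,\,x-w_m],\quad w_m=2^{-m-2}h\quad(m\le D),\qquad W_{D+1}=(x,\,x+w_{D+1}],\quad w_{D+1}=h/2.$$

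Stage $m$ has $b_m$ numbered seats of size $v_m$, where

$$b_m=Q^{D-m},\quad v_m=4\nu a(m+1)+1\quad(m\le D),\qquad b_{D+1}=1,\quad v_{D+1}=v_D+2\lceil\log_2n\rceil.$$

Put $\rho_m=(w_m/h)^{\beta-\ell}$, and define margins by $\theta_{D+1}=1$ and $\theta_m=\theta_{m+1}+\rho_m+\rho_{m+1}$. They are all bounded by a constant $\theta$ depending only on $\beta$.

The curves stand in a queue. Each one enters the cell with a reference level $\lambda$ determined by the earlier cells. The rules are as follows.

1. All curves take part in stage $0$. Those which pass stage $m$ are candidates for stage $m+1$. At each stage, seats are allotted in queue order until none is left.
2. A curve seated at stage $m$ has the reading $X=\sup_I|\widetilde g|$. It passes if $X\ge\lambda+\theta_m\delta$.
3. At the end of the cell, the queue is examined from front to back. Consider a curve which passed every stage it took part in, the last one being $m$. It is *accepted* if $m=D+1$, or if at least $b_{m+1}/2$ curves ahead of it have been accepted in this cell.
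4. The accepted curves move to the back of the queue. The others keep their order.

To estimate a peak speed, we start from $\lambda=0$ and, at each acceptance, replace $\lambda$ by the last reading of the curve.

**The multilevel estimate.** For finite $q$, we may assume that $M$ is a power of two, by adding copies of $f_1$. Levels $j=0,\dots,J$ use disjoint progressions of measurement times and the dyadic cells of length $h_j=2^{-j}h_0$.

Let $M=s_0\ge s_1\ge\dots\ge s_J$ be powers of two. At level $j$, the curves are divided into consecutive blocks of size $s_j$, and each cell is given to one block. A cell of level $j+1$ chooses its block uniformly among the sub-blocks of the block of its parent cell. All these choices are independent.

Fix a curve and put $\pi_j=s_j/M$. Let $\chi_j$ be the function equal to $1/\pi_j$ on the cells of level $j$ given to its block, and to $0$ elsewhere. On these cells we compute an estimate $u_j\ge0$ of $|f'|$. We then set

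$$\widehat\Phi=\int_0^1\Big(u_0^q+\sum_{j=1}^J\chi_j\,(u_j^q-u_{j-1}^q)\Big),\qquad \widehat V_q=(\widehat\Phi_+)^{1/q}. \tag{2}$$

The parameters and the functions $u_j$ are specified in Appendix C.

## 3. Theoretical results

We work under three assumptions.

$(\mathcal A_1)$ Each $f_i$ is $\ell$ times differentiable on $[0,1]$ and $|f_i^{(\ell)}(x)-f_i^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$.

$(\mathcal A_2)$ The errors are independent, identically distributed and centered, with variance at most $\sigma^2$.

$(\mathcal A_3)$ We have $1\le M\le n^\kappa$ for a fixed $\kappa<1$.

The constants $\beta>1$, $L>0$ and $\sigma>0$ are known. Define

$$R_q^{\rm fb}=\inf\ \sup\ \max_{1\le i\le M}\mathbb E\big|\widehat V_{q,i}-V_q(f_i)\big|.$$

The infimum is over feedback schedules and possibly randomized estimators. The supremum is over curves and error laws satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$. The risks $R_q^{\rm bl}$ and $R_q^{\rm cy}$ are defined in the same way for blind schedules and for the cyclic schedule, so that $R_q^{\rm fb}\le R_q^{\rm bl}\le R_q^{\rm cy}$.

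All statements hold for $n$ large enough, uniformly in $M$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\beta,L,\sigma,\kappa$ and $q$. Every lower bound already holds for Gaussian errors.

We begin with the target considered in [4], for which scheduling does not change the rate.

**Proposition 3.1.** *Under $(\mathcal A_1)$–$(\mathcal A_3)$, for fixed $x\in(0,1)$, the minimax risk for estimating $f_i'(x)$ is of order $(M/n)^{\gamma/(2\beta+1)}$, both for feedback schedules and for the cyclic schedule.*

*Proof.* See Appendices B and D. □

Our main result concerns the fastest movements.

**Theorem 3.2.** *Under $(\mathcal A_1)$–$(\mathcal A_3)$,*

$$R_\infty^{\rm fb}\asymp\Big(\frac{M+\log n}{n}\Big)^{\gamma/(2\beta+1)},\qquad R_\infty^{\rm bl}\asymp R_\infty^{\rm cy}\asymp\Big(\frac{M\log n}{n}\Big)^{\gamma/(2\beta+1)}. \tag{3}$$

*Proof.* The upper bounds are established in Appendix B and the lower bounds in Appendix D. □

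**Remark.** For one curve, the logarithmic cost of estimating a maximum is classical [15]. By (3), one sensor with feedback attains the single-curve rate on every curve if and only if $M=O(\log n)$. For $M\ge\log n$, the peak speed over the whole recording is no harder to estimate than the velocity at one prescribed time.

The successive stages of the queue test are in the spirit of [9, 12], and its ordering is related to recency coding [3]. The new point is rule 3. A curve may be accepted on weak evidence only when many curves ahead of it are sent to the back, and this cannot happen often.

We turn to finite $q$. Denote

$$q^*=\frac{2\beta}{\gamma},\qquad r_n=n^{-\gamma/(2\beta+1)},$$

and define two rates by the following table.

| | $q\le q^*$ | $q>q^*$ |
|---|---|---|
| $\psi_q^{\rm fb}$ | $(M/n)^{\gamma/(2\beta)}$ | $(M/n)^{(\gamma+1/q)/(2\beta+1)}$ |
| $\psi_q^{\rm bl}$ | $(M/n)^{\gamma/(2\beta)}$ | $(M\log n/n)^{(\gamma+1/q)/(2\beta+1)}$ |

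**Theorem 3.3.** *Suppose that $(\mathcal A_1)$–$(\mathcal A_3)$ hold and $1\le q<\infty$. If $q\ne q^*$, then*

$$c\,\psi_q^{\rm fb}\le R_q^{\rm fb}\le C\big(\psi_q^{\rm fb}+r_n\log^2n\big),\qquad c\,\psi_q^{\rm bl}\le R_q^{\rm bl}\le C\big(\psi_q^{\rm bl}+r_n\log^2n\big). \tag{4}$$

*For $q=q^*$, the same is true after multiplying $\psi_q^{\rm fb}$ and $\psi_q^{\rm bl}$ by $\log^3n$ in the upper bounds. If $q$ is not an even integer, we also have*

$$R_q^{\rm fb}\ge\frac{c\,r_n}{(\log n)^q},\qquad \frac{c}{(\log n)^q}\Big(\frac Mn\Big)^{\gamma/(2\beta+1)}\le R_q^{\rm cy}\le C\Big(\frac Mn\Big)^{\gamma/(2\beta+1)}. \tag{5}$$

*Proof.* The upper bounds are established in Appendix C and the lower bounds in Appendix D. □

**Remark.** Let $\kappa_q=\min\{1/(2\beta+1),\,1/(\gamma q+1)\}$. For $q\ne q^*$, the bounds (4) give exact orders whenever $\psi_q^{\rm fb}\ge r_n\log^2n$, that is, whenever $M$ exceeds $n^{\kappa_q}$ by a suitable power of $\log n$. In that range, feedback improves the rate precisely when $q>q^*$.

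If $q$ is not an even integer and $M\le n^{\kappa_q}$, the risk is $r_n$ up to logarithmic factors, which we do not determine. Thus, up to logarithms, one sensor serves $n^{\kappa_q}$ curves as well as it serves one.

The single-curve problem for $L^q$ norms was studied in [11, 16], and our proof of the lower bounds in (5) follows [16]. The telescoping sum (2) comes from multilevel Monte Carlo [10, 18]. Randomized computation of $L^q$ norms from noiseless values is studied in [13].

## 4. Consequences for high-frequency valvometry

The smoothness assumption of [4] corresponds to $\beta=2$, for which $q^*=4$. The rates become the following.

| Target | Cyclic | Best blind | Best feedback |
|---|---|---|---|
| Velocity at a given time | $(M/n)^{1/5}$ | $(M/n)^{1/5}$ | $(M/n)^{1/5}$ |
| Mean speed, $M\ge n^{1/5}\log^8n$ | $(M/n)^{1/5}$, up to logarithms | $(M/n)^{1/4}$ | $(M/n)^{1/4}$ |
| Peak speed | $(M\log n/n)^{1/5}$ | $(M\log n/n)^{1/5}$ | $((M+\log n)/n)^{1/5}$ |

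For the peak speed, reprogramming the sensor is therefore worth an increase of the acquisition frequency by a factor of order $\min(M,\log n)$.

These are statements about rates for a fixed constant $L$. The constants have not been optimized, and no numerical gain is claimed for the particular installation of [4].

## References

[1] S. Assadi and C. Wang, *Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits*, Proceedings of STOC (2020), pp. 1237–1250.

[2] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Annals of Mathematical Statistics 36 (1965), pp. 299–303.

[3] J. L. Bentley, D. D. Sleator, R. E. Tarjan, and V. K. Wei, *A locally adaptive data compression scheme*, Communications of the ACM 29 (1986), pp. 320–330.

[4] B. Bercu, S. Capderou, and G. Durrieu, *A nonparametric statistical procedure for the detection of marine pollution*, Journal of Applied Statistics 46 (2019), pp. 119–140.

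[5] S. N. Bernstein, *Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés*, Izvestiya Akademii Nauk SSSR, Ser. Mat. 2 (1938), pp. 169–190.

[6] A. D. Bull, *Spatially-adaptive sensing in nonparametric regression*, Annals of Statistics 41 (2013), pp. 41–62.

[7] R. Castro, R. Willett, and R. Nowak, *Faster rates in regression via active learning*, Advances in Neural Information Processing Systems 18 (2005).

[8] C. R. Dance and T. Silander, *Optimal policies for observing time series and related restless bandit problems*, arXiv:1703.10010.

[9] E. Even-Dar, S. Mannor, and Y. Mansour, *Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems*, Journal of Machine Learning Research 7 (2006), pp. 1079–1105.

[10] M. B. Giles, *Multilevel Monte Carlo path simulation*, Operations Research 56 (2008), pp. 607–617.

[11] Y. Han, J. Jiao, and R. Mukherjee, *On estimation of $L_r$-norms in Gaussian white noise models*, arXiv:1710.03863.

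[12] J. Haupt, R. Castro, and R. Nowak, *Distilled sensing: adaptive sampling for sparse detection and estimation*, IEEE Transactions on Information Theory 57 (2011), pp. 6222–6235.

[13] S. Heinrich, *On the complexity of computing the $L_q$ norm*, Journal of Complexity 49 (2018), pp. 1–26.

[14] J. Le Ny, E. Feron, and M. A. Dahleh, *Scheduling Kalman filters in continuous time*, arXiv:0810.5148.

[15] O. V. Lepski, *Estimation of the maximum of a nonparametric signal to within a constant*, Theory of Probability and Its Applications 38 (1993), pp. 152–158.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probability Theory and Related Fields 113 (1999), pp. 221–253.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[18] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Operations Research 63 (2015), pp. 1026–1043.

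[19] A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York, 2009.

[20] Y. Wang, S. Balakrishnan, and A. Singh, *Optimization of smooth functions with noisy observations: local minimax rates*, IEEE Transactions on Information Theory 65 (2019), pp. 7350–7366.

## Appendix A. Properties of the seats and of the queue test

All cell lengths below tend to zero with $n$, by $(\mathcal A_3)$. A progression of measurement times with step $d/n$ contains $k$ disjoint probes in an interval of length $w$ whenever

$$nw^{2\beta+1}\ge4kd. \tag{A.1}$$

Indeed, split it into $k$ progressions with step $kd/n\le w^{2\beta+1}/4$. Each of them has at least $4w^{-2\beta}-1$ points in the interval, and spans at least $w-2kd/n\ge w/2$.

**Lemma A.1.** *There is a constant $C_0\ge L$ with the following property. Let $x\in I$ be such that $W\subset[x-2w,x+2w]$, and let $\delta=C_0h^\gamma$. Each seat of size $v$ in $W$ carries a random variable $Z\ge0$, which depends only on the errors in that seat, such that*

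$$\mathbb P(Z>z)\le(4z)^{-v},\qquad z\ge1. \tag{A.2}$$

*Whichever curve $f$ occupies the seat, its Taylor polynomial $T$ of degree $\ell$ at $x$ satisfies*

$$\sup_I|\widetilde g-T'|\le\delta\,(w/h)^{\beta-\ell}Z,\qquad\sup_I|f'-T'|\le\delta. \tag{A.3}$$

*Proof.* The second inequality of (A.3) is Taylor's formula. Consider a probe with $N$ points, first point $t_0$ and span $w'\in[w/2,w]$, and use the basis $((t-t_0)/w')^k$, $0\le k\le\ell$. The Gram matrix divided by $N$ is positive definite for $N>\ell$ and converges to the Hilbert matrix. Its eigenvalues are therefore bounded below.

Let $P$ be the fitted polynomial. The coefficient vector of $P-T$ is the sum of two terms. The first is the fit to $f-T$, which has norm at most $Cw^\beta$. The second is the fit to the errors, whose mean square norm is at most $C\sigma^2/N\le Cw^{2\beta}$.

On $I$, the derivatives of the basis functions are bounded by $\ell h^{-1}(2h/w)^\ell$. Hence, for $C_0$ large enough,

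$$\sup_I|P'-T'|\le\delta\,(w/h)^{\beta-\ell}\zeta,$$

where $\zeta$ depends only on the errors in the probe and $\mathbb E\zeta^2\le1/64$. Let $Z$ be the median of the $v$ independent variables $\zeta$. Then (A.3) holds, and $\mathbb P(Z>z)\le2^v(64z^2)^{-v/2}=(4z)^{-v}$. □

We call $Z$ the *noise* of the seat. When $W=I$, we shall use the thresholded estimate $u=(|\widetilde g|-2\delta)_+$. With $e=\delta(Z-1)_+$, (A.3) gives $|\widetilde g-f'|\le2\delta+e$, and so

$$u\le|f'|+e,\qquad\big|u-|f'|\big|\le\min(|f'|,4\delta)+e. \tag{A.4}$$

Moreover, integrating (A.2) gives $\mathbb Ee^r\le r4^{-v}\delta^r$ for $1\le r\le v-1$.

**The preliminary estimate.** Visit the curves cyclically, either at all times or at the odd times only. By (A.1), there is a partition into cells of length $\bar h\asymp(M\log n/n)^{1/(2\beta+1)}$ in which every curve has a seat of size $v\asymp\log n$ in every cell. Let $\bar u$ be the resulting thresholded estimate, let $\bar\delta=C_0\bar h^\gamma$, and let $\bar e$ be the largest of the variables $e$ over the cells. For any prescribed $r\ge1$, taking $v/\log n$ large enough gives, on $[0,1]$,

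$$\bar u\le|f'|+\bar e,\qquad\big|\bar u-|f'|\big|\le\min(|f'|,4\bar\delta)+\bar e,\qquad\mathbb E\bar e^{\,r}\le n^{-r}. \tag{A.5}$$

**Analysis of the queue test.** For $m\le D$ we have $b_mv_m\le Ca(s+\log n)2^{-m(2\beta+1)}$, and also $v_{D+1}\le Ca(s+\log n)$. By (A.1), there is a constant $C_1$ such that all seats fit in their windows whenever

$$nh^{2\beta+1}\ge C_1\,a\,d\,(s+\log n). \tag{A.6}$$

The windows follow one another in time, so the test is a feedback schedule.

Fix a curve. In a given cell, let $\mu=\sup_I|T'|$, where $T$ is its Taylor polynomial at the midpoint. By (A.3), a reading at stage $m$ satisfies

$$|X-\mu|\le\rho_m\delta Z\le\delta Z. \tag{A.7}$$

Let $Z^*$ be the largest noise of the seats occupied by the curve in the cell, and let $Z^\circ$ be the noise of its last seat.

Divide the list of cells into *epochs*. The first epoch starts with the first cell, and a new one starts after each acceptance of the curve.

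**Lemma A.2.** *Assume (A.6).*

*(i) For each cell, there is an event $G$, independent of the earlier cells, with $\mathbb P(G^c)\le(\log n)^{-a}$. On $G$, if the curve is not accepted, then $\mu\le\lambda+\theta\delta+\delta Z^*$.*

*(ii) Given the earlier cells, $\mathbb P(Z^*>z)\le z^{-a}/4$ for all $z\ge1$.*

*(iii) Given the past at the start of an epoch, the probability that this epoch ends with an acceptance for which $Z^\circ>z$ is at most $z^{-a}/4$, for all $z\ge1$.*

The essential feature of (iii) is that the bound does not depend on the length of the epoch.

*Proof.* The seat sizes satisfy $v_m\ge a$ and

$$4^{-v_m}\le Q^{-8a(m+1)}\quad(m\le D),\qquad4^{-v_{D+1}}\le n^{-4}Q^{-8a(D+1)}. \tag{A.8}$$

(i) Call a seat bad if its noise exceeds $1$. Let $G$ be the event that, for every $m\le D$, fewer than $b_{m+1}/2$ seats of the stages $m,\dots,D+1$ are bad.

Seats are bad independently of one another. By (A.2) and (A.8), the expected number of bad seats in these stages is at most

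$$E_m=3b_{m+1}Q^{1-8a(m+1)}.$$

Put $k=\lceil b_{m+1}/2\rceil$. Since $Q\ge32$, the probability of at least $k$ bad seats is at most

$$\frac{E_m^k}{k!}\le\Big(\frac{3E_m}{k}\Big)^k\le Q^{-4a(m+1)k}\le Q^{-2aD},$$

where the last step uses $(m+1)b_{m+1}\ge D$. Summing over $m$ gives $\mathbb P(G^c)\le Q^{-aD}\le(\log n)^{-a}$.

By (A.7) and the definition of the margins, a curve which passes one stage and fails the next has a bad seat in one of these two stages. Consequently, on $G$, fewer than $b_{m+1}/2$ curves pass stage $m$ and fail later.

Call a curve a survivor if it fails no stage. We show by induction along the queue that, on $G$, every survivor is accepted. This is clear if its last stage is $D+1$. If its last stage is $m\le D$, it was refused a seat at stage $m+1$. Hence $b_{m+1}$ curves ahead of it passed stage $m$. More than half of them are survivors, and these are accepted by the induction hypothesis. Rule 3 then applies.

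On $G$, a curve which is not accepted therefore has a reading below $\lambda+\theta\delta$, and (A.7) gives the conclusion.

(ii) The outcome in a cell can be reproduced by treating the curves one at a time, in queue order. Each curve takes the first free seat at stages $0,1,\dots$, until it fails, finds no free seat, or completes the last stage. In particular, what happens to a curve does not depend on the curves behind it.

Let $\mathcal G$ be the $\sigma$-field generated by the earlier cells and by this process, stopped just before our curve is treated. The first free seat of each stage is $\mathcal G$-measurable, and its errors have not been examined. Its noise thus satisfies (A.2) conditionally on $\mathcal G$. By (A.8),

$$\mathbb P(Z^*>z\mid\mathcal G)\le\sum_m(4z)^{-v_m}\le z^{-a}/4.$$

(iii) For $m\le D$, call a cell $m$-open if at least $b_{m+1}/2$ curves ahead of ours are accepted in it. Call every cell $(D+1)$-open. These events are $\mathcal G$-measurable. An acceptance with last stage $m$ can only occur in an $m$-open cell.

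Within an epoch, no curve overtakes ours, and an accepted curve which was ahead moves behind it. Each other curve is therefore accepted at most once while ahead of ours. It follows that an epoch contains at most $2s/b_{m+1}\le2Q^{m+1}$ cells which are $m$-open, for each $m\le D$. It also contains at most $n$ cells in all.

Whether a cell belongs to a given epoch is known before that cell begins. We may thus sum the conditional bound (A.2) over the open cells of the epoch. The required probability is at most

$$\sum_{m=0}^D2Q^{m+1}(4z)^{-v_m}+n(4z)^{-v_{D+1}}\le z^{-a}/4.\qquad\square$$

## Appendix B. Proof of the upper bounds for the peak speed

Under the cyclic schedule, (A.1) gives each curve a seat of size $3$ in a cell of length $h\asymp(M/n)^{1/(2\beta+1)}$ around $x$. Lemma A.1 then yields the upper bound of Proposition 3.1. Moreover, by (A.5), the estimate $\sup\bar u$ of $V_\infty$ has risk at most $4\bar\delta+1/n$. This is the upper bound for $R_\infty^{\rm cy}$ and $R_\infty^{\rm bl}$ in (3).

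For the feedback bound, use the odd times for the preliminary estimate. At the even times, run the queue test with $s=M$, $d=2$ and $a=5$, on a partition of $[0,1]$ into cells of length

$$h\asymp\Big(\frac{M+\log n}{n}\Big)^{1/(2\beta+1)}$$

satisfying (A.6). The level $\lambda$ of a curve starts from $0$ and is replaced by the last reading at each acceptance. It therefore increases by at least $\delta$ at each acceptance.

Fix a curve $f$, let $\Lambda$ be its final level, and set

$$\widehat V_\infty=\max(\Lambda,\ \sup\bar u).$$

Let $\mu^*$ be the largest value of $\mu$ over the cells, and put $V=V_\infty(f)$. By (A.3), $|\mu^*-V|\le\delta$. We must show that $\mathbb E|\widehat V_\infty-V|\le C\delta$.

**Underestimation.** Consider a cell where $\mu=\mu^*$, and its event $G$. On $G$, we have $\Lambda\ge\mu^*-\theta\delta-\delta Z^*$. This follows from (A.7) if the curve is accepted in that cell, and from Lemma A.2(i) otherwise. On $G^c$, we use (A.5). Since $\bar\delta\le C\delta\sqrt{\log n}$, we obtain

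$$\mathbb E(V-\widehat V_\infty)_+\le\delta(1+\theta+\mathbb EZ^*)+4\bar\delta(\log n)^{-5}+\frac1n\le C\delta. \tag{B.1}$$

**Overestimation.** For an integer $r\ge0$, say that a cell has *rank* $r$ if

$$\mu^*-(r+1)\delta<\mu\le\mu^*-r\delta.$$

Say that a cell is *high* if the curve enters it with $\lambda<\mu-(\theta+1)\delta$.

We first bound the number of high cells of rank $r$. Given the past, the event $G\cap\{Z^*\le1\}$ has probability at least $1/2$ in such a cell. On this event the curve is accepted, by Lemma A.2(i), and its new level is at least $\mu-\delta>\mu^*-(r+2)\delta$. Since $\theta\ge1$, no later cell of rank $r$ is high. The expected number of high cells of rank $r$ is thus at most $2$.

Now let $y\ge1$ and suppose that $\Lambda>\mu^*+y\delta$. Consider the cell in which the level first exceeds $\mu^*+y\delta$, and let $r$ be its rank. The curve is accepted there, and (A.7) gives $Z^\circ>y+r$. We distinguish two cases.

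If this cell is high, Lemma A.2(ii) and the preceding count bound the probability by $(y+r)^{-5}/2$.

If it is not high, the epoch which it ends started with a level in

$$\big[\mu^*-(r+\theta+2)\delta,\ \mu^*+y\delta\big].$$

At most $y+r+\theta+3$ epochs start in this interval, because successive levels differ by at least $\delta$. Lemma A.2(iii) bounds the probability by $(y+r+\theta+3)(y+r)^{-5}/4$.

Summing over $r$ gives $\mathbb P(\Lambda>\mu^*+y\delta)\le Cy^{-3}$. Together with (A.5), this implies

$$\mathbb E(\widehat V_\infty-V)_+\le\mathbb E(\Lambda-\mu^*)_++\delta+\frac1n\le C\delta. \tag{B.2}$$

The bounds (B.1) and (B.2) hold for every curve, which proves the upper bound for $R_\infty^{\rm fb}$. □

## Appendix C. Proof of the upper bounds for the $L^q$ norms

For the cyclic schedule, take cells of length $h\asymp(M/n)^{1/(2\beta+1)}$ and seats of a fixed size $v\ge q+1$. Lemma A.1 gives $\mathbb E\|\widetilde g-f'\|_q\le Ch^\gamma$, which proves the upper bound in (5).

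For (4), we use the estimate (2) in three cases. Case 1 is the blind schedule with $q<q^*$, Case 2 the blind schedule with $q\ge q^*$, and Case 3 the feedback schedule with $q>q^*$. This suffices, since blind schedules are particular feedback schedules.

In each case, let $\eta$ be the claimed upper bound without its constant, so that $\eta\ge r_n\log^2n$. Put $\bar q=\max(q,2)$ and $p=\bar q/(\bar q-1)$. Then $1<p\le2$ and $p(q-1)\le q$.

**Step 1. Choice of the design.** Define

$$\omega_j=(J-j+1)^3\ \text{ in Case 1},\qquad\omega_j=(j+1)^2\log n\ \text{ in Case 2},\qquad\omega_j=(j+1)^3\ \text{ in Case 3}.$$

Let the finest length $h_J$ be the largest power of two not exceeding $\eta^{1/\gamma}$. Since $2(2\beta+1)/\gamma>4$,

$$nh_J^{2\beta+1}/\log^4n\longrightarrow\infty. \tag{C.1}$$

Let $c_1>0$ be a small constant. Let $J\ge0$ be the smallest integer for which $h_0=2^Jh_J$ satisfies $c_1nh_0^{2\beta+1}\ge M\omega_0$. Then $J\le C\log n$ and $h_0\to0$.

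Let $s_j$ be the largest power of two not exceeding $\min(M,\,c_1nh_j^{2\beta+1}/\omega_j)$. We have $s_0=M$, and $s_J\ge1$ by (C.1). The sequence $(s_j)$ is nonincreasing because $\omega_j/\omega_{j+1}\le8<2^{2\beta+1}$.

Level $j$ uses the times whose indices lie in a residue class modulo $d_j$. Here $d_j$ is the smallest power of two above $4(J-j+1)^2$ in Case 1, and above $4(j+1)^2$ in Cases 2 and 3. As $\sum_j1/d_j\le1/2$, these classes can be chosen disjoint and contained in the even integers, by picking them in increasing order of modulus. The odd times serve for the preliminary estimate, with $r=2q$ in (A.5).

Denote $\delta_j=C_0h_j^\gamma$ and $\eta_j=\delta_j(h_j/\pi_j)^{1/\bar q}$. We claim that

$$\delta_J+\sum_{j=0}^J\eta_j\le C\eta. \tag{C.2}$$

This is clear if $J=0$. If $J\ge1$, the minimality of $J$ gives $\pi_j\asymp nh_j^{2\beta+1}/(M\omega_j)$ for all $j$. Hence $\pi_j\le C\pi_{j+1}$ and

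$$\eta_j\asymp(M\omega_j/n)^{1/\bar q}\,h_j^{\gamma-2\beta/\bar q}.$$

If $q<q^*$, then $\bar q<q^*$ because $q^*>2$, and the exponent of $h_j$ is negative. The sum is then at most $Ch_J^\gamma\big(M/(nh_J^{2\beta})\big)^{1/\bar q}\le C\eta$.

If $q>q^*$, the exponent is positive, and the sum is at most $C\eta_0\le C(M\omega_0/n)^{(\gamma+1/q)/(2\beta+1)}\le C\eta$.

If $q=q^*$, the sum is at most $C(M\log^3n/n)^{1/q^*}\log n\le C\eta$. This proves (C.2).

**Step 2. Reduction to a bound for each level.** Fix a curve $f$ and put $S=V_q(f)$. Let $\Delta_j=u_j^q-|f'|^q$ on the cells of level $j$ given to its block, and $\Delta_j=0$ elsewhere. In Steps 3 and 4, we construct $u_j$ as a function of the errors and of the choices of blocks at levels $0,\dots,j$, in such a way that

$$\Big(\mathbb E\int_0^1\chi_j|\Delta_j|^p\Big)^{1/p}\le C\delta_j(S+\eta)^{q-1}. \tag{C.3}$$

Let us deduce the theorem from (C.3). Summation by parts in (2) gives

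$$\widehat\Phi-S^q=\sum_{j=0}^{J-1}\int_0^1(\chi_j-\chi_{j+1})\Delta_j+\int_0^1\chi_J\Delta_J.$$

Condition on the errors and on the choices at levels $0,\dots,j$. The $j$th integral is then a sum of independent centered variables indexed by the cells of level $j+1$, and $|\chi_j-\chi_{j+1}|\le C\chi_j$.

The inequality of von Bahr and Esseen [2] states that $\mathbb E|\sum_kU_k|^p\le2\sum_k\mathbb E|U_k|^p$ for independent centered variables and $1\le p\le2$. Combined with Hölder's inequality on each cell, it yields

$$\mathbb E\Big|\int_0^1(\chi_j-\chi_{j+1})\Delta_j\Big|^p\le C\Big(\frac{h_j}{\pi_j}\Big)^{p-1}\mathbb E\int_0^1\chi_j|\Delta_j|^p.$$

For the last integral, we use Hölder's inequality and $\mathbb E\int\chi_J=1$. Since $1-1/p=1/\bar q$, it follows from (C.2) and (C.3) that

$$\mathbb E|\widehat\Phi-S^q|\le C\eta(S+\eta)^{q-1}.$$

If $S\le\eta$, we use $|\widehat V_q-S|\le|\widehat\Phi-S^q|^{1/q}$. If $S>\eta$, we use $|\widehat V_q-S|\le|\widehat\Phi-S^q|/S^{q-1}$. In both cases, $\mathbb E|\widehat V_q-S|\le C\eta$, as required.

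**Step 3. Proof of (C.3) in Cases 1 and 2.** In a cell of level $j$, give each curve of the selected block a seat with $W=I$ and size $v=2\lceil\beta q\rceil(J-j+1)+1$. Since $vd_j\le C\omega_j$, condition (A.1) holds when $c_1$ is small enough. This schedule is blind.

Let $u_j$ be the thresholded estimate of (A.4). Then

$$|\Delta_j|\le q(4\delta_j+e)(|f'|+e)^{q-1}.$$

Given the choices of blocks,

$$(\mathbb Ee^{2q})^{1/(2q)}\le C\delta_j2^{-v/q}\le C\delta_J\le C\min(\delta_j,\eta).$$

Hence the conditional $L^p$ norm of $\Delta_j(t)$ is at most $C\delta_j(|f'(t)|+\eta)^{q-1}$. Since $\mathbb E\chi_j(t)=1$ and $p(q-1)\le q$, integration over $t$ gives (C.3).

**Step 4. Proof of (C.3) in Case 3.** Here $q>2$, so that $p(q-1)=q$. At level $j$, each block runs its own queue test on the cells given to it, with

$$s=s_j,\qquad d=d_j,\qquad a=\lceil4q\rceil(j+1).$$

Condition (A.6) follows from $ad_j\le C\omega_j$, the definition of $s_j$ and (C.1), provided $c_1$ is small enough.

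The reference level is the constant $\lambda=C_2\delta_j$. By (A.3) and the equivalence of norms on polynomials of degree at most $\ell$, we can choose $C_2$ so that

$$\mu\ge\lambda\quad\Longrightarrow\quad\int_I|f'|^q\ge h_j\delta_j^q. \tag{C.4}$$

In a cell where the curve is accepted, set $u_j=|\widetilde g|$, computed from its last seat. In the other cells given to its block, set $u_j=\bar u$.

Until the last display of this step, we condition on the choices of blocks. Let $U$ be the union of the cells given to the block of our curve.

*Cells without acceptance.* On the event $G$, Lemma A.2(i) and (A.3) give $|f'|\le C\delta_j(1+Z^*)$ throughout the cell. By (A.5),

$$|\Delta_j|\le q\big(C\delta_j(1+Z^*)+4\bar\delta\,\mathbf 1_{G^c}+\bar e\big)\big(|f'|+\bar e\big)^{q-1}.$$

We have $\bar\delta\le C\delta_j2^{\gamma j}\sqrt{\log n}$ and $\mathbb P(G^c)^{1/(2q)}\le(\log n)^{-2(j+1)}$. By Lemma A.2(ii) and (A.5), the first bracket has $L^{2q}$ norm at most $C\delta_j$. These cells therefore contribute to $\mathbb E\int|\Delta_j|^p$ at most

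$$C\delta_j^p\int_U(|f'|+\eta)^q.$$

*Cells with acceptance.* Let $N_0$ be the number of cells in $U$ with $\mu\ge\lambda$, and let $N$ be the number of epochs. An acceptance in a cell with $\mu<\lambda$ forces $Z^\circ>1$, by (A.7). Lemma A.2(iii) thus gives $\mathbb EN\le1+N_0+\mathbb EN/4$, so that $\mathbb EN\le2(1+N_0)$. Since $a\ge4q\ge2pq$, the same lemma gives

$$\mathbb E\sum_{\text{acceptances}}(1+Z^\circ)^{pq}\le C\,\mathbb EN\le C(1+N_0).$$

In these cells, $|\widetilde g-f'|\le\delta_j(1+Z^\circ)$. Using $pq=p+q$, we get

$$|\Delta_j|^p\le C\delta_j^p(1+Z^*)^p|f'|^q+C\delta_j^{p+q}(1+Z^\circ)^{pq}.$$

By (C.4), $N_0h_j\delta_j^q\le\int_U|f'|^q$. These cells therefore contribute at most

$$C\delta_j^p\Big(\int_U|f'|^q+h_j\delta_j^q\Big).$$

Finally, divide by $\pi_j$ and average over the choices of blocks. Each $t$ belongs to $U$ with probability $\pi_j$, and $h_j\delta_j^q/\pi_j=\eta_j^q\le C\eta^q$. We obtain

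$$\mathbb E\int_0^1\chi_j|\Delta_j|^p\le C\delta_j^p(S+\eta)^q,$$

which is (C.3). □

## Appendix D. Proof of the lower bounds

The errors are now $\mathcal N(0,\sigma^2)$. We use the standard reduction to two hypotheses [19, Chapter 2]. Suppose that two priors induce laws of the data satisfying $\int\min(d\mathbb P_0,d\mathbb P_1)\ge c$. Suppose also that, with probability tending to one, they place the target in two sets at distance $\Delta$. Then the risk is at least a constant times $\Delta$.

Fix a smooth function $\varphi$ supported in $(0,1)$, with $\varphi'(1/2)\ne0$ and $|\varphi|\le\sigma/2$. The *bump* on a cell $[x_0,x_0+h]$ is the function $h^\beta\varphi((t-x_0)/h)$. After multiplying $\varphi$ by a small constant, every combination of bumps on disjoint cells of length $h$, with coefficients in $[-1,1]$, satisfies $(\mathcal A_1)$. A single bump has $V_q=h^{\gamma+1/q}\|\varphi'\|_q$.

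The risk $R_q^{\rm fb}$ is at least the risk for $M=1$. Indeed, from $n$ measurements of $f_1$, one can simulate any schedule with $f_2=\dots=f_M=0$ by generating Gaussian noise for the other curves.

**Feedback schedules.** Let $\mathbb P_0$ be the law of the data when all curves vanish. By the chain rule for the Kullback divergence,

$$\mathrm{KL}(\mathbb P_0,\mathbb P_f)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{k=1}^nf_{A_k}(t_k)^2. \tag{D.1}$$

First take $1/h=\lceil(n/M)^{1/(2\beta)}\rceil$. Under $\mathbb P_0$, some curve receives at most $n/M$ measurements on average. Give this curve a bump on every cell of the partition of $[0,1]$. Then (D.1) is at most $1/8$, while $V_q=h^\gamma\|\varphi'\|_q$. By Pinsker's inequality,

$$R_q^{\rm fb}\ge c(M/n)^{\gamma/(2\beta)}. \tag{D.2}$$

Next take $h=(M/n)^{1/(2\beta+1)}$ and the cell centered at $x$. It contains at most $2nh$ measurement times, so some curve receives at most $2nh/M$ of them on average. Give this curve the bump on this cell. Then (D.1) is at most $1/4$. This proves the lower bound of Proposition 3.1, and also

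$$R_q^{\rm fb}\ge c(M/n)^{(\gamma+1/q)/(2\beta+1)},\qquad1\le q\le\infty. \tag{D.3}$$

**Blind schedules.** Put $c_0=(1-\kappa)/(4\beta+2)$, and divide $[0,1]$ into

$$K=\big\lceil(n/(c_0M\log n))^{1/(2\beta+1)}\big\rceil$$

cells of equal length. Choose a curve which receives at most $n/M$ measurements on average. Under the alternative, give it one bump, on a uniformly chosen cell.

With probability at least $1/2$, this curve receives at most $2n/M$ measurements. Condition on such a schedule. At least $K/2$ cells contain at most $4n/(MK)$ of its measurements. For the bump on any of these cells, the sum of $f(t_k)^2/\sigma^2$ over these measurements is at most $c_0\log n$.

The likelihood ratios of distinct bumps are independent under $\mathbb P_0$. The uniform mixture over these cells therefore has $\chi^2$ divergence from $\mathbb P_0$ at most $2n^{c_0}/K$, which tends to zero. It also carries at least half of the prior mass. Averaging over the schedule, we get $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/5$, and so

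$$R_q^{\rm bl}\ge c(M\log n/n)^{(\gamma+1/q)/(2\beta+1)},\qquad1\le q\le\infty. \tag{D.4}$$

For $M=1$, every schedule is blind. Hence (D.4) also gives $R_\infty^{\rm fb}\ge c(\log n/n)^{\gamma/(2\beta+1)}$ for every $M$. Together with (D.2)–(D.4), this proves the lower bounds in (3) and (4).

**The cyclic schedule.** Suppose that $q$ is finite and not an even integer, and put $N=\lceil\log n\rceil$. By Bernstein's theorem [5], the best uniform approximation of $|z|^q$ on $[-1,1]$ by polynomials of degree $N$ has error at least $cN^{-q}$. By duality, as in [16], there are probability measures $\nu_0$ and $\nu_1$ on $[-1,1]$ with the same first $N$ moments, such that

$$\int|z|^q\,d(\nu_1-\nu_0)\ge cN^{-q}.$$

Take $K=1/h=\lceil(n/M)^{1/(2\beta+1)}\rceil$. Let $f_1$ be the combination of the $K$ bumps with independent coefficients $z_1,\dots,z_K$, drawn either from $\nu_0$ or from $\nu_1$. The other curves vanish. Then

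$$V_q(f_1)=h^\gamma\|\varphi'\|_q\Big(\frac1K\sum_{k=1}^K|z_k|^q\Big)^{1/q}.$$

We have $K^{-1/2}=o(N^{-q})$, and the derivative of $y\mapsto y^{1/q}$ is at least $1/q$ on $(0,1]$. By Chebyshev's inequality, the two priors thus separate $V_q(f_1)$ by $ch^\gamma N^{-q}$, with probability tending to one.

Each cell contains at most $2nh/M$ measurements of $f_1$. In that cell, the likelihood ratio of the coefficient $z$ against $0$ is

$$\exp\Big(z\tau\xi-\frac{z^2\tau^2}2\Big)=\sum_{k\ge0}\frac{(z\tau)^kH_k(\xi)}{k!},$$

where $0\le\tau\le1$, the variable $\xi$ is standard Gaussian under $\mathbb P_0$, and the $H_k$ are the Hermite polynomials. By orthogonality and the equality of moments, the two mixed likelihood ratios differ in $L^2(\mathbb P_0)$ by at most $(\sum_{k>N}4/k!)^{1/2}\le2(N!)^{-1/2}$.

The total variation distance between the two laws of the data is therefore at most $K(N!)^{-1/2}$, which tends to zero. This proves the lower bound for $R_q^{\rm cy}$ in (5). The case $M=1$ gives the lower bound for $R_q^{\rm fb}$ in (5), and completes the proofs of Proposition 3.1 and Theorems 3.2 and 3.3. □
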